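# Bicriteria approximation algorithms and lower bounds for the capacitated availability-aware VNF placement problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimum-cost placement of Virtual Network Functions on capacitated nodes that fail independently, for any number of Service Function Chains with end-to-end availability targets. Routing is not modeled. Let $p$ be the maximum chain length. Under the usual series–parallel availability formula, we give a polynomial-time algorithm that, on every feasible instance, meets all targets, uses at most 8 times each capacity, and costs $O(p)$ times the optimum. If downtimes may exceed their targets by a factor $1+\delta\le2$, the ratio becomes $O(\min\{p,1/\delta\})$. Unless P = NP, these ratios are optimal up to a constant, and the capacity factor cannot be below 2. When chains are sufficiently small relative to all capacities, a randomized algorithm achieves capacity factor $1+\varepsilon$ with a ratio polynomial in $p/\varepsilon$.

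We also treat the true availability of a chain whose functions share nodes. For node availabilities at least $1/2$ and fixed $\delta>0$, a randomized algorithm achieves cost and capacity factors $O(\log p)$, while a cost ratio $o(\log p/\log\log p)$ is NP-hard.

## KEYWORDS

Network reliability, approximation algorithms, LP rounding, valid inequalities

## 1 INTRODUCTION

In a virtualized network, a service is a Service Function Chain (SFC): a sequence of Virtual Network Functions (VNFs) running on general-purpose nodes. Nodes fail, so an operator replicates each function until the whole chain reaches the availability promised in its Service Level Agreement (SLA). Installed functions are shared between chains, and all functions compete for the same node capacities. The operator wants the cheapest placement that honors every SLA.

Work on simultaneous node failures has mostly produced heuristics and exact methods. Fan et al. [9] map chains and their backups online. Casazza et al. [4] give a mathematical program for services with one function. Yang et al. [19] account for nodes shared between replicas through a nonlinear program and a heuristic. Other formulations include standby placement for stateful functions [20] and reliability augmentation of admitted requests [16].

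Our starting point is the model of Colares, Benhamiche, Carlinet and Perrot [6], which combines end-to-end targets, heterogeneous nodes, shared installation costs and capacities. They solve it by branch-and-cut. Some instances with 15 nodes and 40 chains remain unsolved, and the authors point to better primal solutions as a next step. To our knowledge, no approximation guarantee was known for this capacitated multi-chain model. The closest guarantees concern its ingredients separately: knapsack covering [2], assignment under capacities [18], and fixed-charge transportation [5], where demands are divisible and have no availability targets.

This paper determines, up to a constant factor, the best cost ratio achievable for this model when each capacity may be exceeded by a factor 8. The ratio is $\Theta(p)$ if SLAs must hold exactly, and $\Theta(\min\{p,1/\delta\})$ if downtimes may grow by a factor $1+\delta\le2$. The numbers of nodes, functions and chains play no role. The main tool moves fractional assignments toward more available nodes while almost preserving all loads, for all function types at once. The same tool gives capacity factor $1+\varepsilon$ for small chains, at a higher cost. It also gives logarithmic factors for the true availability with shared nodes, when $\delta>0$ is fixed and nodes are available at least half the time.

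Section 2 defines the problem and Section 3 proves the lower bounds. Section 4 gives a linear relaxation, whose placement variables are rounded in Section 5. Section 6 rounds the assignments, and Section 7 treats shared node failures.

## 2 PROBLEM DEFINITION

Each node $v\in V$ has a capacity $C_v>0$ and works with probability $a_v\in(0,1)$, independently of the others. Installing a VNF type $f\in\mathcal F$ on $v$ costs $c_v^f\ge0$. Each chain $k\in K$ has a target $A^k\in(0,1)$ and its own set $I^k$ of at most $p$ *sections*. Section $j$ has a type $f(j)$ and a size $s_j>0$. In [6] the size is a bandwidth times a resource consumption; here it is arbitrary. All data are rational.

A solution gives each section a nonempty set $S_j\subseteq V$. The *load* of $v$ is $\sum_{j:v\in S_j}s_j$. The cost $c_v^f$ is paid once if some section of type $f$ uses $v$.

Let $\mathcal S=(S_j)_{j\in I^k}$ be the assignment of a chain. In the *product model* of [6], its availability is

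$$A(\mathcal S)=\prod_{j\in I^k}\Big(1-\prod_{v\in S_j}(1-a_v)\Big).\tag{1}$$

In the *shared model*, it is the true probability

$$\hat A(\mathcal S)=\Pr[\text{every }S_j\text{ contains a working node}].\tag{2}$$

The two agree when the sets are disjoint, and $\hat A\ge A$ by Harris's inequality [11]. Formula (1) is therefore safe, but it can overstate the downtime by a factor close to $p$, as when all sections use the same nodes.

In either model, a *$(\beta,\delta)$-solution* has load at most $\beta C_v$ on every node $v$ and unavailability at most $(1+\delta)(1-A^k)$ for every chain $k$. We assume throughout that the instance is feasible, meaning that a $(1,0)$-solution exists. OPT is the minimum cost of a $(1,0)$-solution in the model under discussion.

The *weight* of node $v$ is $w_v=-\ln(1-a_v)$, so a set $S$ is entirely down with probability $e^{-w(S)}$. Let $w_0=\min_v w_v$. Nodes are ordered by nonincreasing weight, and a *prefix* is an initial segment of this order.

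## 3 COMPUTATIONAL COMPLEXITY

We first show that extra capacity is unavoidable.

**Proposition 3.1.** *In either model, for $\beta<2$, finding a $(\beta,1)$-solution of any cost is NP-hard.*

*Proof.* Given positive integers $n_v$ with sum $mB$, splitting them into $m$ sets of sum $B$ is strongly NP-hard [10]. Create nodes of capacity 1 with $1-a_v=4^{-n_v}$. Create $m$ chains, each with one section of size 1 and $1-A^k=4^{-B}$. A split gives a $(1,0)$-solution. In a $(\beta,1)$-solution the sets are disjoint and each has sum at least $B-1/2$, so they form a split. □

Even unlimited capacity leaves a lower bound on the cost ratio.

**Proposition 3.2.** *Fix $r\ge3$ and $\delta\le1/(2r)$. In the product model, with chains of length $r$ and unlimited capacities, finding a $(1,\delta)$-solution within any constant factor below $r-1$ of OPT is NP-hard.*

*Proof.* Vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within any constant below $r-1$ [7]. Create a type per vertex and a chain per hyperedge. There are two nodes, each failing with probability $q=1/(4r^2)$. Installation costs 0 on the first and 1 on the second. Set $1-A^k=(r-1)q+q^2\le(r-7/8)q$.

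By the union bound, a chain meets its target if one of its sections uses both nodes. Otherwise its unavailability is

$$1-(1-q)^r\ge(r-1/8)q>(1+\delta)(r-7/8)q.$$

So every vertex cover gives a $(1,0)$-solution of equal cost, and in every $(1,\delta)$-solution the types on the second node form a vertex cover. □

Taking $r=\lfloor\min\{p,1/\delta\}/2\rfloor$ gives the lower bound $\Omega(\min\{p,1/\delta\})$. For fixed $\delta>0$ this is a constant. In the shared model, no constant is possible.

**Proposition 3.3.** *Fix an integer $t\ge1$ and a power of two $1/q\ge4t+8$, and let $p=q^{-t}$. In the shared model, with $a_v=1-q$ and unlimited capacities, finding a $(1,1)$-solution of cost at most $(t/4)\,\mathrm{OPT}$ is NP-hard.*

Here $t=\ln p/w_0$. The smallest admissible $1/q$ gives $t=\Theta(\log p/\log\log p)$.

*Proof.* We use the following consequence of the 2-to-2 Games Theorem [14] and the reduction of [8]; see [17] for a stronger statement. For every $\xi>0$, it is NP-hard to distinguish graphs $G$ of two kinds:

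- YES: deleting at most a $\xi$ fraction of the vertices leaves a 4-colorable graph.
- NO: every independent set contains at most a $\xi$ fraction of the vertices.

Write $p=2^d$ and $m=4^d$. Let $U=V(G)^d$, where two tuples are adjacent if their entries at the first differing coordinate are adjacent in $G$. In the YES case, all but a $d\xi$ fraction of $U$ can be properly colored with colors in $\mathbb Z_m$.

In the NO case, every subset of $U$ of density above $d\xi$ contains a clique of size $2^d$. Indeed, the first coordinates whose fibers have density above $(d-1)\xi$ form a set of density above $\xi$. Two of them are adjacent, and induction applies to their fibers.

*The instance.* Choose $h>t$ with $h(1-1/m)^h\le1/2$. Let $N=\binom ht$ and $\xi=1/(2dhN)$. The types are the $n=|U|^N$ vectors $u=(u_I)$, with one entry $u_I\in U$ for each $t$-subset $I$ of $\{1,\dots,h\}$. Type $u$ has $h$ *own nodes*

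$$v_i(u)=\big(i,(u_I)_{I\ni i}\big),\qquad i=1,\dots,h.$$

It costs 1 on these and $tn$ elsewhere. A chain is obtained by choosing $I$, fixing all other entries, and letting $u_I$ range over a clique of size $p$. Include all such chains, with $1-A^k=(t+2)q$. The instance has polynomial size. It is feasible, since using all own nodes gives unavailability at most $pq^h\le q$.

*YES case.* Draw $\sigma_1,\dots,\sigma_h\in\mathbb Z_m$ uniformly and independently. If all entries of $u$ are colored, call position $i$ *valid* when the colors of $(u_I)_{I\ni i}$ sum to $\sigma_i$. Place $u$ on its own node at the first valid position. If there is none, or some entry is uncolored, use all $h$ own nodes. The expected cost is at most

$$n\big(1+h(1-1/m)^h+hNd\xi\big)\le2n.$$

Consider a chain in which $u_I$ varies. Positions outside $I$ have the same nodes and the same validity for all its fully colored types. Each position in $I$ is valid for at most one type, because colors in a clique differ. The types placed on a single node therefore use at most $t+1$ nodes in total. The chain fails with probability at most $(t+1)q+pq^h\le(t+2)q$. Thus $\mathrm{OPT}\le2n$.

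*NO case.* In a solution of cost at most $tn/2$, only own nodes are used, and at least half the types use at most $t$ of them. For some $I$, at least a $1/(2N)$ fraction of the types use only positions in $I$. Fix the other entries so that this holds for at least a $1/(2N)>d\xi$ fraction of the values of $u_I$. These values contain a clique of size $p$.

The corresponding chain has $p$ sections of at most $t$ nodes each. They are pairwise disjoint, since $v_i(u)$ records $u_I$ for $i\in I$. The chain fails with probability at least $1-(1-q^t)^p>1/2\ge2(1-A^k)$. So every $(1,1)$-solution costs more than $tn/2$. □

## 4 LP FORMULATION

Variable $x_{vj}$ assigns section $j$ to node $v$, and $y_v^f$ installs type $f$ on $v$. Let $P^k$ be the convex hull of the incidence vectors of assignments $\mathcal S$ of chain $k$ that satisfy $A(\mathcal S)\ge A^k$ and use only pairs with $s_j\le C_v$. We minimize $c(y)=\sum c_v^fy_v^f$ subject to

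$$x_{vj}\le y_v^{f(j)}\qquad\forall v,j,\tag{3}$$

$$\ell_v(x):=\sum_j s_jx_{vj}\le C_v\qquad\forall v,\tag{4}$$

$$\ell_v^f:=\sum_{j:f(j)=f}s_jx_{vj}\le C_vy_v^f\qquad\forall v,f,\tag{5}$$

$$0\le x\le1,\quad y\ge0,\quad x_{vj}=0\text{ if }s_j>C_v,\tag{6}$$

$$(x_{vj})_{v\in V,\,j\in I^k}\in P^k\qquad\forall k.\tag{7}$$

Constraints (5) are the Stronger Capacity inequalities of [6].

**Proposition 4.1.** *In the product model, one can find in time polynomial in the input size and $1/\varepsilon$ a point satisfying (3) and (5)–(7), with $\ell_v(x)\le(1+\varepsilon)C_v$ and $c(y)\le(1+\varepsilon)\mathrm{OPT}$. The convex combinations in (7) are obtained explicitly.*

*Proof.* Minimizing nonnegative prices over $P^k$ admits the usual knapsack approximation scheme. Guess the highest price used, discard higher ones, and round the rest to polynomially bounded integers. For each section and total price, compute the least value of $\prod_{v\in S_j}(1-a_v)$ by dynamic programming. Then combine the sections, keeping the largest availability for each total price. Probabilities are never rounded.

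Fix a budget $B$ and write $x$ as a combination of assignments with coefficients $\lambda_{k\mathcal S}\ge0$. Maximize $\tau$ subject to (3)–(5), $y\ge0$, $c(y)\le B$, and $\sum_{\mathcal S}\lambda_{k\mathcal S}\ge\tau$ for all $k$. Separating the dual reduces to the pricing problem above. The ellipsoid method with approximate separation [3, 12] therefore gives a solution of polynomial support within a factor $1+\varepsilon$ of the optimum.

If $B\ge\mathrm{OPT}$, this solution has $\tau\ge1/(1+\varepsilon)$. Divide $(\lambda,y)$ by $\tau$, then decrease $\lambda$ until each chain's coefficients sum to 1. Constraints (3) and (5) survive both operations. Binary search on $B$ completes the proof. □

## 5 PLACEMENT ROUNDING

We need two tools. The first is a variant of iterative relaxation [15].

**Claim 1.** *Let $z\in[0,1]^E$, with $E$ partitioned into ordered groups. Suppose we are given a linear cost, and packing and covering rows with coefficients in $[0,1]$. Suppose each variable occurs in at most one row of each kind. One can round $z$ to a binary vector in polynomial time so that:*

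- *zero entries stay zero and the cost does not increase;*
- *every initial sum within a group is rounded to its floor or ceiling;*
- *each packing row increases by at most 2, and each covering row decreases by at most 2.*

*Proof.* Fix the integral entries. Constrain each initial sum to lie between its floor and ceiling, and each row to be no worse than at $z$. Move to an optimal vertex $z'$ and fix its integral entries. Let $F$ be the set of fractional entries.

The tight initial sums are equivalent to equations on disjoint blocks of $F$. Each block has an integer sum, hence at least two entries. Since $z'$ is a vertex, at least $|F|/2$ rows remain.

A packing row can still increase by at most $\sum(1-z'_e)$ over its entries in $F$. A covering row can still decrease by at most $\sum z'_e$ over its entries in $F$. These quantities total at most $|F|$, so one is at most 2. Delete that row and repeat until $F$ is empty. □

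A *quadrant* is a set $[\alpha,\infty)\times[\beta,\infty)$. Constant-factor multicover results for such ranges are known through quasi-uniform sampling [1]. We give a direct proof of the form we need.

**Claim 2.** *Given points in the plane with masses $m_e\in[0,1]$ and costs $c_e\ge0$, one can select in polynomial time a subset of cost at most $2\sum m_ec_e$ such that every quadrant of mass $M$ contains at least $(M-1)/3$ selected points.*

*Proof.* Break ties in each coordinate; this preserves all subsets cut out by quadrants. A point *dominates* another if it is larger in both coordinates. Repeatedly remove, as one *layer*, all remaining points whose remaining dominators have total mass below 1.

If a quadrant meets a layer later than $L$, it has mass at least 1 in $L$. To see this, take a maximal point of the quadrant among those in later layers. Its dominators just before the removal of $L$ had mass at least 1, and all lie in both $L$ and the quadrant. It therefore suffices to select at least $M/3$ points from $L$ in each quadrant having mass $M\ge1$ in $L$. We make two selections in $L$, each costing at most $\sum_{e\in L}m_ec_e$.

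First, hit every such quadrant. Represent each inclusion-minimal one by the coordinatewise minimum of its points. These corners are pairwise incomparable. When they are sorted, each point belongs to consecutive quadrants. The covering matrix is thus totally unimodular, and the masses are a fractional cover. An optimal integral cover is the first selection.

Second, lay the points on a line by increasing first coordinate, as segments of length $m_e$. Select those meeting $\zeta+\mathbb Z$, for the cheapest offset $\zeta$. Averaging over $\zeta$ gives the cost bound.

Now scan the points of $L$ from the left boundary of a quadrant until reaching a point outside it. All later points of the quadrant dominate this point, so they have mass below 1. The quadrant thus contains consecutive points of mass at least $M-1$. Together, the two selections give it at least $\max\{1,\lfloor M-1\rfloor\}\ge M/3$ points. □

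For a set $Y$ of node–type pairs, define

$$\operatorname{cost}(Y,x')=\sum_{(v,f)\in Y}c_v^f+\sum_{(v,j):\,(v,f(j))\notin Y}c_v^{f(j)}x'_{vj}.$$

This is affine in $x'$, and it bounds the true cost when $x'$ is binary. Write $x_j(P)=\sum_{v\in P}x_{vj}$.

**Theorem 5.1.** *Let $(x,y)$ satisfy (3), (5) and (6), and let $0<\varepsilon\le1/4$ and $0<\eta\le1$. In time polynomial in the input size and $1/\varepsilon$, one can compute $Y$ and $x'\ge0$ such that:*

*(a) $\operatorname{cost}(Y,x')=O\big(c(y)/(\varepsilon^3\eta)\big)$;*

*(b) $x'_{vj}=0$ if $s_j>C_v$, and $\ell_v(x')\le(1+4\varepsilon)\ell_v(x)+\varepsilon C_v$;*

*(c) $x'_j(P)\ge x_j(P)-\eta$ for every section $j$ and prefix $P$;*

*(d) if $x'_{vj}\ne x_{vj}$, then both are at most $\eta$.*

The proof groups nodes by how much load they carry and shifts assignments toward better nodes in each group, as in the slot argument of [18]. The best part of a group has nowhere to go, and a section may have all its mass in the best parts of many groups. Step 4 recovers this mass.

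*Proof.* Set $\kappa=1+\varepsilon$ and $\rho=\varepsilon^3\eta/125$. Note that $\kappa^2\le2$.

*Step 1: mobile entries.* Put into $Y$ every pair with $y_v^f\ge\rho$. Call the other pairs *minor* if $\ell_v^f>0$. An entry $x_{vj}$ of a minor pair $(v,f)$ is *mobile* if $s_j\le\varepsilon\ell_v^f/(2y_v^f)$. The other entries of that pair sum to at most $2y_v^f/\varepsilon$. Initialize $x'$ as $x$ with all mobile entries set to zero.

Let $\bar\ell_v^f$ be the load of the mobile entries of a minor pair, and let $u_v^f=(\bar\ell_v^f+\varepsilon\ell_v^f)/y_v^f$. By (5) and the definition of mobility,

$$u_v^f\le\kappa C_v,\qquad 2s_j\le u_v^f\ \text{ for mobile }x_{vj}.\tag{8}$$

*Step 2: cells and hosts.* For $m\in\mathbb Z$, *class* $(f,m)$ consists of the minor pairs $(v,f)$ with $\kappa^m\le u_v^f<\kappa^{m+1}$. Lay its nodes in order on a half-line starting at 0, as segments of length $y_v^f$. Spread each mobile entry uniformly over its segment. Per unit length, each section has mass at most 1 by (3), and the total load is at most $\kappa^{m+1}$.

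Each class has two kinds of cells:

- *long cells* $(i\rho,(i+1)\rho]$, for $i=0,1,\dots$, with *volume* $\rho\kappa^{m+1}$;
- *short cells* $(t,2t]$, for $t=\rho/2,\rho/4,\dots$, with *volume* $\varepsilon t\kappa^m$.

Keep only cells entirely covered by segments, and discard short cells of volume below $\rho\min_js_j$. Polynomially many cells remain. By (8), a cell meeting the segment of $v$ has volume at most $2\rho C_v$.

Assign each cell fractionally to nodes in proportion to their overlap with it. Apply Claim 1 to all cells of all types together. Each cell is a group, its price on $v$ is its length times $c_v^f$, and each node has a packing row of volumes divided by $2\rho C_v$. Every cell receives one *host* whose segment meets it.

Each position lies in at most one cell of each kind. The total price of the hosts is therefore at most $2c(y)$, and the volume hosted by $v$ is at most

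$$(1+2\varepsilon)\sum_{f:\,(v,f)\text{ minor}}u_v^fy_v^f+4\rho C_v.\tag{9}$$

*Step 3: shifting.* Put into $Y$ the pairs hosting long cells. Add the mobile mass lying in $((i+1)\rho,(i+2)\rho]$ to $x'$ at the host of $(i\rho,(i+1)\rho]$. This mass never moves later in the node order, and its load is at most the volume of the receiving cell. By (8), a section moved to $v$ satisfies $s_j\le\kappa^{m+1}/2\le\kappa^2C_v/2\le C_v$.

*Step 4: heads.* The remaining mobile mass lies in the *heads* $(0,\rho]$ of the classes. Let $m(j)$ be the least $m$ for which the heads of the classes $(f(j),m')$ with $m'\le m$ contain mass at least $\rho$ of section $j$. If there is no such $m$, ignore the head mass of $j$.

The head of class $(f,m')$ carries load at most $\rho\kappa^{m'+1}$. Summing over $m'\le m$ and dividing by $\rho$ gives

$$\sum_{j:\,f(j)=f,\ m(j)\le m}s_j\le\frac{2\kappa^m}{\varepsilon}.\tag{10}$$

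Set $\sigma_j=24\rho\kappa^{m(j)}/\varepsilon$. By (10), $\sigma_j\ge12\rho s_j$.

Fix a type $f$. For each node hosting short cells of this type, retain only the longest. Its length $t$ is at least half the total length of those cells. Represent it by a point of mass $t/\rho$ and cost $c_v^f$, whose coordinates are the volume and minus the index of the host. Apply Claim 2 and put the selected pairs into $Y$.

At the host of each selected cell, add mass $12\rho$ for every section $j$ of type $f$ whose $\sigma_j$ is at most the cell's volume. By (10), applied to the largest such $m(j)$, the added load is at most that volume. Also $12\rho s_j\le2\rho C_v$, so $s_j\le C_v$. This completes the construction.

*Verification of (a).* The pairs from Step 1 cost at most $c(y)/\rho$, and those from Steps 3 and 4 cost at most $4c(y)/\rho$. Positive entries outside $Y$ are non-mobile entries of minor pairs, and cost at most $2c(y)/\varepsilon$.

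*Verification of (b).* The added load is at most (9). Substitute $u_v^fy_v^f=\bar\ell_v^f+\varepsilon\ell_v^f$ and add the non-mobile load. The total is at most $(1+2\varepsilon)(1+\varepsilon)\ell_v(x)+4\rho C_v$, which gives (b).

*Verification of (c).* Only head mass can be lost from a prefix $P$. If $m(j)$ is undefined, the loss is below $\rho$. Otherwise, let $\lambda_m$ be the length occupied by $P$ in the head of class $(f(j),m)$, and let $\Lambda=\sum_{m\ge m(j)}\lambda_m$. The head mass of $j$ in $P$ is at most $\rho+\Lambda$.

The short cells inside $(0,\lambda_m]$, counting discarded ones, have total length at least $\lambda_m/2$. Those of volume below $\sigma_j$ include the discarded ones. Over all $m\ge m(j)$, their total length is at most

$$\sum_{m\ge m(j)}\frac{2\sigma_j}{\varepsilon\kappa^m}=\frac{48\rho\kappa}{\varepsilon^3}\le\frac{60\rho}{\varepsilon^3}.$$

The others are hosted in $P$. Hence the quadrant of points with host in $P$ and volume at least $\sigma_j$ has mass $M\ge\Lambda/(4\rho)-30/\varepsilon^3$. Step 4 gives section $j$ mass at least

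$$12\rho\,(M-1)/3\ge\Lambda-120\rho/\varepsilon^3-4\rho$$

in $P$. The net loss is at most $5\rho+120\rho/\varepsilon^3\le\eta$.

*Verification of (d).* Only entries of minor pairs change, and they start below $\rho$. A segment meets at most two long cells, so these entries end at most at $\rho+2\rho+12\rho\le\eta$. □

## 6 ASSIGNMENT ROUNDING

We can now match Proposition 3.2. Let $\Delta=\min\{p,1/\delta\}$, with $\Delta=p$ when $\delta=0$.

**Theorem 6.1.** *In the product model, for $0<\varepsilon\le1$ and $0\le\delta\le1$, a $(7+\varepsilon,\delta)$-solution of cost $O(\Delta/\varepsilon^4)\,\mathrm{OPT}$ can be computed deterministically in time polynomial in the input size and $1/\varepsilon$.*

*Proof.* It suffices to take $\varepsilon\le1/4$ and prove a capacity factor $7+O(\varepsilon)$. Set $\mu=5+\varepsilon$ and $\eta=\varepsilon/(36\Delta)$.

**Algorithm 1: Placement in the product model**

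1. Compute $(x,y)$ by Proposition 4.1 and $(Y,x')$ by Theorem 5.1.
2. Let $D_j=\{v:\mu x_{vj}\ge1\}$. Set $z_{vj}=0$ for $v\in D_j$, and $z_{vj}=\mu x'_{vj}$ otherwise.
3. Round $z$ by Claim 1, with cost $\operatorname{cost}(Y,\cdot)$ and one group per section, in node order. Use a packing row with coefficients $s_j/C_v$ for each node, and the covering rows defined below.
4. Let $S_j$ consist of $D_j$ and the nodes rounded to 1.

By Theorem 5.1(d), $x'=x$ on $D_j$ and $z\le1$. The indicator of the sets $D_j$, plus $z$, is at most $\mu x'$. So each load is at most $\mu\ell_v(x')+2C_v\le(7+O(\varepsilon))C_v$, and the cost is at most $\mu\operatorname{cost}(Y,x')=O(\Delta/\varepsilon^4)\mathrm{OPT}$. It remains to secure the availabilities.

*Guaranteed weights.* For $\tau>0$ let $n_j(\tau)=\sum_{v:w_v\ge\tau}z_{vj}$. Let $\theta_j$ be the largest $\tau$ with $n_j(\tau)\ge1$, or 0 if there is none. Define

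$$b_j=\int_0^\infty\lfloor n_j(\tau)\rfloor\,d\tau\ \ge\theta_j,\qquad t_j=w(D_j)+b_j.$$

Call $v\notin D_j$ a *top node* if $w_v>\theta_j$. The top nodes have total $z$-mass below 1, so at most one is selected. Claim 1 selects at least $\lfloor n_j(\tau)\rfloor$ nodes of weight at least $\tau$. Integrating gives $w(S_j)\ge t_j$, and $w(S_j)\ge t_j+w_v-\theta_j$ if a top node $v$ is selected. Also $t_j>0$, because $D_j=\emptyset$ implies $\sum_vz_{vj}\ge\mu(1-\eta)\ge1$.

*The covering row.* The function $g(t)=\ln(1-e^{-t})$ is negative, increasing and concave, and $\ln A(\mathcal S)=\sum_jg(w(S_j))$. Fix a chain $k$. If

$$\prod_{j\in I^k}(1-e^{-t_j})\ge1-(1+\delta)(1-A^k),$$

it needs no row. This comparison is rational, since each $t_j$ is a sum of node weights. Otherwise, Bernoulli's inequality gives

$$R:=\ln A^k-\sum_{j\in I^k}g(t_j)>\delta\ln(1/A^k).$$

Let $h_j(s)=g(t_j+s)-g(t_j)$. The row of chain $k$ has coefficients

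$$\alpha_{vj}=\min\{1,\ h_j((w_v-\theta_j)^+)/R\}.$$

Each section selects at most one top node, so the gains add up, and a rounded row value of at least 1 implies $A(\mathcal S)\ge A^k$. We show that the row has value at least $3+\varepsilon/2$ at $z$. This allows for the loss of 2 in Claim 1 and for rounding the coefficients down to rationals.

*The value of the row.* By (7), there is a random assignment $(S^*_j)_{j\in I^k}$ with marginals $x$ that always meets the target. Let $\psi$ be nonnegative and nonincreasing along the node order. Theorem 5.1(c) and summation by parts give

$$\mu\,\mathbb E\sum_{v\in S_j^*\setminus D_j}\psi(v)\le\sum_v\psi(v)z_{vj}+\mu\eta\max\psi.\tag{11}$$

Take $\psi_j(v)=b_j$ if $w_v>\theta_j$, and $\psi_j(v)=w_v$ otherwise. Then

$$\sum_v\psi_j(v)z_{vj}\le\int_0^{\theta_j}n_j(\tau)\,d\tau+(b_j-\theta_j)\le2b_j.$$

Let $B_j$ and $T_j$ be the sums over $S_j^*\setminus D_j$ of $\psi_j(v)$ and of $(w_v-\theta_j)^+$, respectively. By (11), $\mu\,\mathbb EB_j\le(2+\mu\eta)b_j$. Moreover, $w(S_j^*)\le t_j+T_j+(B_j-b_j)$, which implies

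$$g(w(S_j^*))-g(t_j)\le h_j(T_j)+g'(t_j)(B_j-b_j).\tag{12}$$

For $T_j=0$, this is the tangent bound at $t_j$. For $T_j>0$, use the tangent at $t_j+T_j$, together with $B_j\ge b_j$ and $g'(t_j+T_j)\le g'(t_j)$.

Let $Z=\sum_jg'(t_j)B_j$ and $\Gamma=\sum_jg'(t_j)b_j$. By Markov's inequality, $Z\le\Gamma$ with probability at least $1-2/\mu-\eta$. This also holds when $\Gamma=0$, since then $Z=0$. On this event, summing (12) gives $\sum_jh_j(T_j)\ge R$. Each $h_j$ is concave and vanishes at 0, hence is subadditive. Therefore $\sum_j\sum_{v\in S_j^*\setminus D_j}\alpha_{vj}\ge1$ on this event.

Finally, $\alpha_{vj}\le\min\{1,|g(t_j)|/R\}$ and $\sum_j|g(t_j)|=R+\ln(1/A^k)$. Thus

$$\sum_j\max_v\alpha_{vj}\le\min\{p,1+1/\delta\}\le2\Delta.$$

Applying (11) to the coefficients $\alpha_{vj}$ and summing over $j$ yields

$$\sum_{j,v}\alpha_{vj}z_{vj}\ge\mu-2-\mu\eta-2\mu\eta\Delta\ge3+\varepsilon/2.\qquad\square$$

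In Proposition 3.1, one section fills a whole node. For small chains, little extra capacity is needed.

**Theorem 6.2.** *There is an absolute constant $\gamma>0$ with the following property. Let $0<\varepsilon\le1$, and suppose $\sum_{j\in I^k}s_j\le\gamma\varepsilon^2C_v/\ln(4|V|)$ for all $k$ and $v$. In the product model, a $(1+\varepsilon,0)$-solution of cost $O(p^4/\varepsilon^9)\,\mathrm{OPT}$ can be found in expected time polynomial in the input size and $1/\varepsilon$.*

*Proof.* Again take $\varepsilon\le1/4$ and allow constant factors in $\varepsilon$. Set $H=1/\varepsilon$, $L=\varepsilon/(14p)$ and $\eta=\varepsilon^2L^4$. Compute $(x,y)$ and $(Y,x')$ as before. For each chain, draw an assignment from its convex combination. We modify each section $j$ without decreasing its weight.

Drawn nodes with $x'_{vj}=x_{vj}$ are kept. Lay all nodes with $x'_{vj}\ne x_{vj}$ in order on two half-lines, with lengths $x_{vj}$ on the first and $x'_{vj}$ on the second. All segments have length at most $\eta$. Let $\omega(\pi)$ be the weight of the node at position $\pi$ on the second line, or 0 beyond its end. By Theorem 5.1(c), the node at $\pi>\eta$ on the first line has weight at most $\omega(\pi-\eta)$.

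Represent each remaining drawn node by a uniform point of its segment on the first line. The expected number of points per unit length is at most 1. Transfer the points to the second line as follows.

- A point at $\pi\le H+\eta$ goes to $\pi-\eta-\zeta$, with an independent uniform $\zeta\in[0,L]$.
- Let $B$ be the total weight of the other points. Then $\mathbb EB\le W:=\int_H^\infty\omega$. If $B>0$, replace these points by a uniformly shifted grid of spacing $W/B$ on $(H,\infty)$ and one uniform point of $(0,H]$.

Since $\omega$ is nonincreasing, the grid and the extra point have total $\omega$-value at least $B$. So the section loses no weight if all new points are positive and more than $\eta$ apart, as they then represent distinct nodes. The expected number of new points per unit length is at most $1+\varepsilon$.

We bound the probability that this condition fails. A nonpositive point occurs with probability at most $\eta+L\le2L$. More than $2H/L$ points fall under the first rule with probability at most $L$. Otherwise there are at most $3H/L$ new points up to $H$, and each pair is within distance $\eta$ with probability at most $2\eta/L$. These pairs contribute at most $9L$. Finally, the grid has spacing at most $\eta$, or a point in $(H,H+\eta]$, with probability at most $2\eta$. The total is at most $14L$ per section, hence at most $\varepsilon$ per chain.

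Redraw a chain whenever the condition fails. Every chain now meets its target, and uses $(v,j)$ with probability at most $(1+O(\varepsilon))x'_{vj}$. Rounding the grid spacing down and sampling with polynomial precision preserves these bounds.

Chains are drawn independently. For small enough $\gamma$, Chernoff's bound shows that each load exceeds its expectation by more than $\varepsilon C_v$ with probability at most $1/(4|V|)$. By Markov's inequality, the cost is $O(\operatorname{cost}(Y,x'))=O(p^4/\varepsilon^9)\mathrm{OPT}$ with probability at least $3/4$. Repeat until both bounds hold. □

## 7 SHARED NODE FAILURES

In the shared model, constraints (7) may exclude the optimum. We replace them with $x_j(V)\ge1$ and two families of valid inequalities.

Every section of chain $k$ needs weight at least $-\ln(1-A^k)$. For $j\in I^k$ and $D\subseteq V$ with $R=-\ln(1-A^k)-w(D)>0$, this gives the knapsack-cover inequality [2]

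$$\sum_{v\notin D}\min\{1,w_v/R\}\,x_{vj}\ge1.\tag{13}$$

Next, take an ordered subset $Q\subseteq I^k$ and sets $D_j\subseteq V$ for $j\in Q$. Let $E_j$ be the event that $D_j$ is the first of these sets to be entirely down. For $0\le\pi_j\le\Pr[E_j]$, the *Shared Failure* inequality is

$$\sum_{j\in Q}\pi_j\big(1-x_j(V\setminus D_j)\big)\le1-A^k.\tag{14}$$

**Proposition 7.1.** *Inequalities (14) are valid in the shared model.*

*Proof.* For a binary solution, term $j$ is nonpositive unless $S_j\subseteq D_j$. In that case it equals $\pi_j$, and $E_j$ implies that the chain fails. The events $E_j$ are disjoint. □

**Theorem 7.2.** *Let $0<\delta\le1$ and $\Phi=\delta^{-1}\big(1+\ln(2p/\delta)/w_0\big)$. In the shared model, a randomized algorithm running in time polynomial in the input size and $1/\delta$ returns, with high probability, an $(O(\Phi),\delta)$-solution of cost $O(\Phi)\,\mathrm{OPT}$.*

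For fixed $\delta$ and $a_v\ge1/2$, we have $\Phi=O(\log 2p)$. On the instances of Proposition 3.3, $\Phi=O(t)$, so the cost ratio is tight there.

*Proof.* It suffices to take $\delta\le1/4$ and prove a downtime factor $1+5\delta$. Choose an integer $M=O(\Phi)$ with

$$M\ge\frac2\delta\Big(1+\frac{\ln(p/\delta)}{w_0}\Big).$$

In particular, $M\ge8$.

*Separation.* Consider a point satisfying (3)–(6), $x_j(V)\ge1$ and a budget constraint $c(y)\le B$. Let $D_j=\{v:Mx_{vj}\ge1\}$. Call $j$ *settled* if $x_j(V\setminus D_j)<\delta$; then $D_j$ is nonempty. Test (13) for each $D_j$, with coefficients rounded up to rationals by a factor at most 2. Test (14) for the settled sections of each chain.

To choose $\pi_j$, we sample failures conditioned on $D_j$ being down, as in [13]. With polynomially many samples we obtain, with high probability,

$$\Pr[E_j]-\tfrac\delta p\,e^{-w(D_j)}\le\pi_j\le\Pr[E_j],\qquad\pi_j\ge0.$$

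Run the ellipsoid method with these tests, as in [2]. All generated inequalities are valid and have polynomial encoding length. So the method either finds a point passing the tests or proves $B<\mathrm{OPT}$. Binary search gives a passing point with $c(y)\le\mathrm{OPT}$.

*Rounding.* Apply Theorem 5.1 with $\varepsilon=1/4$ and $\eta=1/(2M)$. Run Steps 2–4 of Algorithm 1 with $\mu=M$ and no covering rows. The cost and capacity factors are $O(M)$.

*Settled sections.* Let $F=\sum_j\Pr[E_j]$ be the probability that some settled set $D_j$ of chain $k$ is down. Each $e^{-w(D_j)}$ is at most $F$, so $\sum_j\pi_j\ge(1-\delta)F$. Inequality (14) gives

$$F\le(1-A^k)/(1-\delta)^2\le(1+4\delta)(1-A^k).$$

*Unsettled sections.* In every prefix $P$, section $j$ receives at least $Mx_j(P\setminus D_j)-3/2$ nodes outside $D_j$. Taking $P=V$, their weight is at least $(M\delta-2)w_0\ge2\ln(p/\delta)$.

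Let $R=-\ln(1-A^k)-w(D_j)$. If $R>0$, integrate the same bound over the prefixes $\{v:w_v\ge\tau\}$ for $0<\tau\le R$. By the tested form of (13), the added weight is at least $(M/2-3/2)R\ge2R$. In all cases, it is at least $R+\ln(p/\delta)$. The section therefore fails with probability at most $\delta(1-A^k)/p$.

A union bound gives unavailability at most $(1+5\delta)(1-A^k)$. □

## 8 FINAL REMARKS AND NEXT STEPS

With capacity factor 8, the best cost ratio in the product model is $\Theta(\min\{p,1/\delta\})$ unless P = NP. Counting shared failures exactly changes the answer: for fixed $\delta>0$, the ratio must grow with $p$.

Several questions remain open. The smallest achievable capacity factor in the product model lies between 2 and 7. In the shared model, we do not handle $\delta=0$, and we do not know whether a constant capacity factor is possible. The constants in the cost ratios are large and the algorithms have not been implemented, so their value as primal heuristics within the framework of [6] is untested. Routing, with delay and link capacity constraints, is a further step.
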